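# Exact Recovery by Alternating Minimization for Vector-valued Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

If the noise in a regression problem with $m$ responses lies in an $r$-dimensional subspace, an oracle that knows the subspace can cancel the noise and solve for the coefficients exactly. Without this knowledge the task is an affine rank minimization problem, for which efficient recovery has required strong conditions on the design. We show that, when the noise is random, a dimension count suffices. To every design and noise subspace we attach a number $\rho$, the *load*. Stable identification requires $n\ge\rho+r$ samples. We prove that alternating minimization with an inflated leverage correction succeeds in polynomial time once $n\ge\rho+O(m^2\log n)$. The design is arbitrary and deterministic, the rank is unknown, and every iteration uses the same samples. Thus, whenever the oracle succeeds with $n_0$ samples, any $O(m^2\log n)$ further samples can replace knowledge of the noise subspace. Equivalently, a sufficiently wide low-rank matrix with one random factor can be recovered efficiently from *any* linear measurement operator that passes, with a lower-order margin, the count necessary for stable identifiability.

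## 1 Introduction

Errors in regression problems with multiple responses are often correlated, and it has been known since Zellner [2] that an estimator can profit from this. Jain and Tewari [1] quantified the gain in finite samples. They also showed that it is attained by alternating minimization (AltMin), which estimates the coefficients and the noise covariance in turn. Their motivating example has two responses with identical noise, so that subtracting one from the other reveals the coefficients exactly.

More generally, suppose that $m$ responses share $r<m$ sources of noise and depend on $d$ coefficients. An oracle that knows the noise subspace obtains $m-r$ noiseless equations per sample, and may need only $d/(m-r)$ samples. Can an efficient procedure do as well without being told the subspace? Existing analyses leave this open in two respects.

First, they need a well-behaved random design. Finding coefficients whose residual matrix has rank $r$ is an instance of affine rank minimization, which is NP-hard in general [5], and concentration of the design is the usual way around this obstacle. The oracle needs only a linear system of full rank.

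Second, they need many more samples than the oracle. The analysis in [1] uses order $m+d$ fresh samples in each iteration. With as few samples as the oracle, the likelihood can be infinite at wrong coefficients, and AltMin can fail.

Our main contribution is a recovery theorem for every design. It is stated in terms of the load $\rho$ (Definition 1), which never exceeds the number of samples that the oracle needs. We show that

$$n\ge\rho+r\ \text{ is necessary for stable identification,}$$
$$n\ge\rho+O(m^2\log n)\ \text{ is sufficient for recovery in polynomial time.}$$

The two conditions agree to first order when $n\gg m^2\log n$. In this regime, the randomness of the noise alone removes the computational obstacle.

We prove the theorem for the Pooled model (Section 2) and apply it to Seemingly Unrelated Regression (Section 3). Since the design is arbitrary, it also gives a recovery guarantee for arbitrary matrix measurements (Section 4).

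**Illustrative Example.** Let $m=3$, let $d=n$ be even, and let the $g_i$ be standard Gaussians. Suppose that

$$\mathbf y_i=w_i(\mathbf e_1+\mathbf e_2)+g_i\mathbf e_1\quad(i\le n/2),\qquad \mathbf y_i=w_i(\mathbf e_1+\mathbf e_3)+g_i\mathbf e_1\quad(i>n/2).$$

The last two responses reveal $\mathbf w$. Ordinary least squares (OLS) instead returns $w_i+g_i/2$, with residuals along $\mathbf e_1-\mathbf e_2$ and $\mathbf e_1-\mathbf e_3$. Their covariance is singular, so the likelihood is already infinite. AltMin concludes that the sum of the three responses is noiseless, and solving the corresponding equations returns OLS again.

The residuals vanish in the direction $(1,1,1)$ only because the fit has absorbed the noise there. We therefore add to the residual covariance the variance that the fit is capable of absorbing, and then slightly more. This example has load $n/2$, so our theorem applies to it for large $n$.

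**Related Works.** Chen and Banerjee extended [1] to structured coefficients [3] and removed its resampling [4], in both cases for random designs with light tails.

Guarantees for efficient low-rank recovery commonly assume restricted isometry [6], a null space property [7], or a weakened isometry condition [8]. Semi-random results require a well-behaved set of measurements within the given ones [9], and the algebraic method of [10] treats generic subspaces. Pimentel-Alarcón, Boston and Nowak [11] give counting conditions for identifiability in matrix completion, without a provably efficient recovery procedure. We know of no earlier polynomial-time guarantee for general operators under a nearly necessary counting condition.

The leverage correction is classical. Without inflation, it is the EM update for restricted maximum likelihood [13, 14] and the Bayesian rank minimization method of Xin and Wipf [12]. The latter authors observed recovery at the degrees-of-freedom limit even for ill-conditioned operators, and proved a landscape result for rank one with column-wise measurements. Subspace counts like ours govern Brascamp–Lieb inequalities [15] and operator scaling [16]. The idea of finding a subspace by letting a covariance iteration degenerate appears in work on Tyler's estimator [17]. What we add is the inflation, and an inequality that controls all approximate fixed points on every design.

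**Notations.** Vectors are in bold. For a subspace $V\subseteq\mathbb R^m$, $\Pi_V$ is the orthogonal projector onto $V$, and $V^n$ is the space of $m\times n$ matrices with all columns in $V$. We identify $\mathbb R^{m\times n}$ with $\mathbb R^{mn}$ by stacking columns, so left multiplication by $A$ is $I_n\otimes A$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The positive part of a symmetric matrix $M$ is $M_+$. The letters $C,C',c$ denote positive universal constants.

## 2 The Pooled Model

Fix $X_1,\dots,X_n\in\mathbb R^{m\times d}$ and an unknown $\Gamma\in\mathbb R^{m\times r}$ of rank $r$, where $1\le r<m$. We observe

$$\mathbf y_i=X_i\mathbf w_*+\Gamma\mathbf g_i+\mathbf z_i,\qquad 1\le i\le n.\tag{1}$$

The entries of $G=[\mathbf g_1,\dots,\mathbf g_n]$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$, where $K\ge1$. The perturbation $Z=[\mathbf z_1,\dots,\mathbf z_n]$ may depend on $G$. Gaussian $G$ and $Z=0$ give the model of [1] with the singular covariance $\Sigma_*=\Gamma\Gamma^T$. Let $U$ be the range of $\Sigma_*$ and $\gamma$ its smallest nonzero eigenvalue.

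Write $\mathcal X\mathbf w=[X_1\mathbf w,\dots,X_n\mathbf w]$, so that (1) reads $Y=\mathcal X\mathbf w_*+\Gamma G+Z$. We assume that $\mathcal X$ is injective and denote its range by $L$.

**Definition 1.** *The load $\rho$ is the least number such that*

$$\dim(L\cap V^n)\le\rho\cdot\dim(V/U)\quad\text{for every subspace }V\supseteq U,$$

*with $\rho=\infty$ if $L\cap U^n\neq\{0\}$. For an integer $k\le n-\rho$, let $\sigma_k$ be the largest $\sigma\le1$ such that, for every $V\supseteq U$, the map $M\mapsto\Pi_{V^\perp}M$ on $L$ has at most $(n-k)\dim(V/U)$ of its $d$ singular values below $\sigma$.*

The load is the number of coefficients per noiseless response in the most crowded group of responses. The number $\sigma_k$ measures conditioning. It is always positive, because singular values are continuous in $V$ and Grassmannians are compact.

Given a working covariance $S\succ0$, generalized least squares computes

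$$F(S)=\sum_iX_i^TS^{-1}X_i,\qquad \mathbf w(S)=F(S)^{-1}\sum_iX_i^TS^{-1}\mathbf y_i .$$

Let $\mathbf r_i=\mathbf y_i-X_i\mathbf w(S)$. For parameters $\theta,\epsilon>0$, our covariance update is

$$S^+=\frac1n\sum_i\Big(\mathbf r_i\mathbf r_i^T+\beta X_iF(S)^{-1}X_i^T\Big)+\epsilon I,\qquad\beta=1+\frac\theta n.\tag{2}$$

Standard AltMin has $\beta=0$, and restricted maximum likelihood has $\beta=1$. We call $S\succeq\epsilon I$ an *approximate fixed point* if $\|S^{-1/2}S^+S^{-1/2}-I\|_2\le1/n$.

---

**Algorithm 1** AltMin with Inflated Leverage

**Require:** samples $(X_i,\mathbf y_i)_{i\le n}$, parameters $\theta,\epsilon$

1. Initialize $S=s_0I$, where $s_0=\epsilon+\|Y\|_F^2/n$.
2. Compute $\mathbf w(S)$, and then $S^+$ by (2).
3. If $S$ is an approximate fixed point, **output** $\widehat{\mathbf w}=\mathbf w(S)$. Otherwise replace $S$ by $S^+$ and return to Step 2.

---

**Theorem 2** (Result for Pooled Model)**.** *Let $\theta\ge CK^4m^2\log n$, and let $k\ge8\theta$ be an integer with $n\ge\rho+k$. Put*

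$$\sigma=\sigma_k,\qquad \ell=\Big\lceil\frac{\log m}{\log(k/(2\theta))}\Big\rceil,\qquad\kappa=(2n/\sigma)^{\ell+3},$$

*and let $0<\epsilon\le\gamma/\kappa^2$. Then Algorithm 1 stops after at most $4n^2m\big(2+\log\frac{s_0}{\epsilon\sigma^2}\big)$ replacements of $S$. Moreover, w.p. $\ge1-n^{-10}$ over $G$, the following holds for all $\mathbf w_*$, all $Z$ with $\|Z\|_F\le\sqrt\epsilon/n$, and every approximate fixed point $S$:*

$$\|\mathcal X(\mathbf w(S)-\mathbf w_*)\|_F\le\kappa\sqrt\epsilon .$$

**Remarks**: The algorithm is not given $r$, $U$, $\rho$ or $\sigma$. When $Z=0$, a single data set yields every accuracy $\xi\le\sqrt\gamma$, by taking $\epsilon\le\xi^2/\kappa^2$. Conditioning and accuracy then affect the running time only through their logarithms. For rational $X_i$ and $\Gamma$, $\log(1/\sigma)$ is polynomial in their bit length (Claim 16). Throughout, we measure time in arithmetic operations.

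When $Z\neq0$ is small enough, the choice $\epsilon=n^2\|Z\|_F^2$ gives an error linear in $\|Z\|_F$ and independent of $\|\Sigma_*\|_2$. Here $\ell\le\lceil\log_4m\rceil$ always, and $\ell=1$ once $k\ge2m\theta$. The factor $\kappa$ is large, so this stability bound does not replace the rates of [1] for moderately correlated noise.

The proof rests on three lemmas, all under the hypotheses of Theorem 2. The first follows from a descent argument.

**Lemma 3.** *For every $Y$, Algorithm 1 stops within the stated number of steps.*

The second is the key step, and the only one that uses randomness. It bounds the weighted residual sum of squares by roughly $nr$, which is what $r$ noisy responses would produce.

**Lemma 4.** *W.p. $\ge1-n^{-10}$, we have $\|G\|_F^2\le2nr$ and, for all admissible $\mathbf w_*$ and $Z$, every approximate fixed point satisfies*

$$\|S^{-1/2}(Y-\mathcal X\mathbf w(S))\|_F^2\le nr+3\theta,\qquad\Sigma_*\preceq nS.\tag{3}$$

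The difficulty is that $S$ depends on the noise and could hide part of it. If $S$ underestimates $\Sigma_*$ by a factor $\lambda$, overfitting contributes a term of order $\lambda m^2\log n$. The inflation in (2) contributes an opposing term of order $\lambda\theta$, which dominates.

Given (3), the residuals can sustain only $r$ large eigenvalues of $S$. Any others must be sustained by leverage, which the load limits.

**Lemma 5.** *Let $S$ be an approximate fixed point satisfying (3). Write $r+a(\tau)$ for the number of its eigenvalues that are at least $\tau$, and let $b=2n^2/\sigma^2$. If $n\epsilon\le\tau\le\gamma/(nb)$, then $a(b\tau)\ge0$ and*

$$k\,a(b\tau)\le\theta\,(a(\tau)+4).$$

Thus one superfluous eigenvalue forces geometrically many at smaller scales, which is impossible in dimension $m$. The proofs are in Appendix B.

### 2.1 Comparison with the Oracle

An oracle that knows $U$ determines $\mathbf w_*$ from the samples in $\mathcal I\subseteq\{1,\dots,n\}$ precisely when

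$$\sigma_{\mathcal I}^2:=\min_{\mathbf w\ne0}\frac{\sum_{i\in\mathcal I}\|\Pi_{U^\perp}X_i\mathbf w\|_2^2}{\|\mathcal X\mathbf w\|_F^2}>0 .$$

**Corollary 6** (Additive Cost of an Unknown Noise Subspace)**.** *Suppose that $\sigma_{\mathcal I}>0$ for some set $\mathcal I$ of $n_0$ samples. Then $\rho\le n_0$. If $n\ge n_0+8\theta$, Theorem 2 applies with $k=n-n_0$ and $\sigma\ge\sigma_{\mathcal I}$, whatever the remaining $X_i$ are. If $(X_1,\dots,X_n)$ has a joint density and is independent of $G$, one can almost surely take $n_0=\lceil d/(m-r)\rceil$.*

The set $\mathcal I$ need not be known, and no moment or independence assumption is made on the entries of the design.

### 2.2 Lower Bounds

We now compare the margin $n-\rho$ in Theorem 2 with what identifiability requires.

**Proposition 7.** *Let $E=\Gamma G$ have rank $r$.*

*(a) If $n<\rho+r$, there is $\mathbf v\ne0$ such that $E+t\mathcal X\mathbf v$ is within $O(t^2)$ of a rank-$r$ matrix as $t\to0$.*

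*(b) For $r=1$ and Gaussian $G$, there are designs with $n=\rho+m/2-1$ for which $E+L$ almost surely contains infinitely many rank-one matrices.*

*(c) If $n\ge\rho+m$ and $G$ is Gaussian, then $E$ is almost surely the only matrix of rank at most $r$ in $E+L$.*

**Remarks**: In case (a), the coefficients $\mathbf w_*-t\mathbf v$ explain the same data with rank-$r$ noise and a perturbation of size $O(t^2)$. So the rank constraint cannot determine the coefficients with an error linear in the perturbation, which is what we mean by stable identification.

Parts (b) and (c) show that the margin guaranteeing uniqueness on all designs is of order $m$. Our efficient procedure uses a margin of order $m^2\log n$. We do not know whether this gap in the additive term can be closed.

Some randomness in $G$ is essential to the meaning of the margin. Appending samples with $X_i=0$ and $\mathbf g_i=0$ raises $n-\rho$ without changing the instance.

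## 3 Seemingly Unrelated Regression

In the SUR model, response $j$ has its own regressors $\mathbf x_{ij}\in\mathbb R^p$ and coefficients $\mathbf w_j\in\mathbb R^p$. This is model (1) with $d=mp$ and $(X_i\mathbf w)_j=\mathbf x_{ij}^T\mathbf w_j$, so Theorem 2 covers arbitrary regressors. In general position the sample size is explicit.

**Corollary 8** (Result for SUR Model)**.** *Let all $r\times r$ minors of $\Gamma$ be nonzero. Let the regressors have a joint density and be independent of $G$. Then Theorem 2 applies almost surely whenever*

$$n\ge\Big\lceil\frac{mp}{m-r}\Big\rceil+8\theta .$$

**Remarks**: Taking $V=\mathbb R^m$ in Definition 1 gives $\rho\ge mp/(m-r)$, so the leading term is optimal, including its constant. For $r=m/2$, a total of $2p+O(m^2\log n)$ samples suffices. The corresponding result of [1] uses order $mp$ samples in each iteration.

## 4 Low-rank Matrix Recovery

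Every subspace of $\mathbb R^{m\times n}$ is the range of some design. We can therefore apply Theorem 2 to the kernel of any measurement operator.

**Theorem 9** (Result for Arbitrary Measurements)**.** *Let $\Gamma,G,\theta$ be as in Theorem 2, and let $k\ge8\theta$ be an integer. Let $\mathcal A$ be a fixed linear map on $\mathbb R^{m\times n}$, with nonzero kernel $L$, such that*

$$\dim\mathcal A(V^n)\ge nr+k\cdot\dim(V/U)\quad\text{for every subspace }V\supseteq U.\tag{4}$$

*Given $\mathcal A(\Gamma G+Z)$, let $Y$ be its preimage of least norm. Run Algorithm 1 with any design whose range is $L$, and with $\epsilon$ as in Theorem 2. Then the same iteration bound holds, and w.p. $\ge1-n^{-10}$, for all $\|Z\|_F\le\sqrt\epsilon/n$,*

$$\|(Y-\mathcal X\widehat{\mathbf w})-\Gamma G\|_F\le2\kappa\sqrt\epsilon .$$

**Remarks**: The rank-$r$ matrices in $V^n$ have $nr+r\dim(V/U)$ degrees of freedom. So (4) with $k=r$ just asks for as many independent measurements as unknowns in every $V^n$, and it is necessary by Proposition 7(a). Theorem 9 keeps the term $nr$ exactly and enlarges only the coefficient of $\dim(V/U)$. It assumes neither isometry nor incoherence, and (4) survives the addition of any further measurements. It does require a wide matrix, since (4) forces $n\ge k$.

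**Illustrative Example**: Suppose that $r+1$ entries of each column are observed, in a deterministic pattern. Call a group of $m-r$ columns a *block* if every $t\ge1$ of them together touch at least $t+r$ rows. By [11, Corollary 1], $r+1$ disjoint blocks identify almost every rank-$r$ matrix. With $k$ disjoint blocks, (4) holds for almost every $U$ (Appendix C), so Theorem 9 computes the completion.

## A Technical Lemmas

Let $\mathbf g\in\mathbb R^{nr}$ be the vectorization of $G$. We use three published results.

**Lemma 10** (Hanson–Wright [18])**.** *For a fixed matrix $M$ and $t>0$,*

$$\Pr\big[\mathbf g^TM\mathbf g-\operatorname{tr}M>t\big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|_2}\Big\}\Big).$$

**Lemma 11** ([19, 20])**.** *A family of $s\ge q$ real polynomials of degree at most $D$ in $q$ variables realizes at most $(8eDs/q)^q$ sign patterns in $\{-,0,+\}^s$.*

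**Lemma 12** ([21, 22])**.** *Let $\mathcal B$ be a linear space of real $N\times N$ matrices. Suppose that $\dim\sum_{B\in\mathcal B}BW\ge\dim W$ for every subspace $W\subseteq\mathbb R^N$. Then $\mathcal B\otimes\mathbb R^{N\times N}$ contains an invertible matrix.*

For a positive semidefinite $nr\times nr$ matrix $P$, define

$$\Phi(P)=\mathbf g^TP\mathbf g-\|P\mathbf g\|_2^2+\operatorname{tr}P-nr+\tfrac12\operatorname{tr}(P-2I)_+ .$$

The upper tail of $\Phi$ has a bound that does not depend on $n$. This is the source of the additive margin in Theorem 2.

**Lemma 13.** *If $P$ is fixed and $0\preceq P\preceq\Lambda I$, then $\Pr[\Phi(P)>x]\le2\exp(-cx/(2K^4\Lambda))$ for all $x>0$.*

*Proof.* Let $f(p)=p-p\min\{p,3\}$ and $h(p)=1-p-f(p)$. Then $h(p)=(1-p)^2$ for $p\le3$, and $h(p)=1+p$ for $p\ge3$. Checking the two ranges shows that, on $[0,\Lambda]$,

$$f(p)\ge p-p^2,\qquad h(p)\ge(p-2)_+,\qquad|f(p)|\le2\Lambda,\qquad f(p)^2\le4\Lambda h(p).$$

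Put $y=\operatorname{tr}h(P)$. The first two inequalities give

$$\Phi(P)\le\mathbf g^Tf(P)\mathbf g-\operatorname{tr}f(P)-y/2.$$

The last two give $\|f(P)\|_2\le2\Lambda$ and $\|f(P)\|_F^2\le4\Lambda y$. Apply Lemma 10 with $t=x+y/2$, using $t\ge x$ and $t^2\ge2xy$. $\square$

**Lemma 14.** *Let $\sigma=\sigma_k$ and $V\supseteq U$. There is a subspace $\mathcal W\subseteq L^\perp$ of dimension $nr+k\dim(V/U)$ on which $\|\Pi_VM\|_F\ge\sigma\|M\|_F$.*

*Proof.* Put $a=\dim(V/U)$, and let $\Pi_1,\Pi_2$ be the orthogonal projectors onto $V^n$ and $L$. By Definition 1, $\Pi_2\Pi_1\Pi_2$ has at most $(n-k)a$ eigenvalues above $1-\sigma^2$. So does $\Pi_1\Pi_2\Pi_1$, which has the same nonzero eigenvalues.

Since $\dim V^n=n(r+a)$, the operator $\Pi_1(I-\Pi_2)\Pi_1$ has at least $nr+ka$ eigenvalues that are at least $\sigma^2$. The same is then true of $(I-\Pi_2)\Pi_1(I-\Pi_2)$. Let $\mathcal W$ be spanned by $nr+ka$ of its corresponding eigenvectors. $\square$

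## B Proofs of Claims from Section 2

We take $C$ large enough that $\theta\ge8m\ge16$. Then $n\ge k\ge8\theta\ge64m$ and $\beta\le2$.

For $S\succ0$, let $H$ be the orthogonal projector of $\mathbb R^{m\times n}$ onto $S^{-1/2}L$. The sum of its diagonal blocks is the leverage matrix

$$B=\sum_iS^{-1/2}X_iF(S)^{-1}X_i^TS^{-1/2}.$$

Hence $\operatorname{tr}(MB)=\operatorname{tr}((I_n\otimes M)H)$ for every $m\times m$ matrix $M$. The whitened residual is

$$R=S^{-1/2}(Y-\mathcal X\mathbf w(S))=(I-H)\big(S^{-1/2}(\Gamma G+Z)\big).$$

By (2), an approximate fixed point satisfies

$$(n-1)I\preceq RR^T+\beta B+n\epsilon S^{-1}\preceq(n+1)I.\tag{5}$$

Finally, put $A=S^{-1/2}\Gamma$, $\lambda(S)=\|A\|_2^2$, and

$$P(S)=(I_n\otimes A)^T(I-H)(I_n\otimes A),\qquad J(S)=(I_n\otimes A)^TH(I_n\otimes A).$$

These matrices are positive semidefinite and sum to $I_n\otimes A^TA$, so $P(S)\preceq\lambda(S)I$. As functions of $S$, they depend only on the design and $\Gamma$.

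We first make Lemma 13 uniform over $S$, with no restriction on its condition number.

**Lemma 15.** *W.p. $\ge1-n^{-10}$, we have $\|\mathbf g\|_2^2\le2nr$ and*

$$\Phi(P(S))\le\tfrac\theta2\,(1+\lambda(S))\quad\text{for all }S\succ0.$$

*Proof.* Fix a power of two $\Lambda\in[1,2n^2]$, and write $\Omega=S^{-1}$. Block $(i,j)$ of $P(S)$ is

$$\delta_{ij}\Gamma^T\Omega\Gamma-\Gamma^T\Omega X_iF(S)^{-1}X_j^T\Omega\Gamma ,$$

and $F(S)$ is linear in $\Omega$. So for each entry $P_{uv}$ and each real $t$, the function $(P_{uv}-t)\det F(S)$ is a polynomial in the $m(m+1)/2$ entries of $\Omega$. It has degree at most $d+1\le2n^2$ and the same sign as $P_{uv}-t$.

Let $t$ range over the multiples of $n^{-5}$ in $[-2n^2,2n^2]$. This gives at most $5n^{11}$ polynomials, and by Lemma 11 at most $n^{C'm^2}$ sign patterns. For each pattern realized on $\{S:\lambda(S)\le\Lambda\}$, choose one representative in that set. The representatives do not depend on $G$. Every $S$ in the set has a representative $S'$ such that $P(S)$ and $P(S')$ differ by at most $n^{-5}$ in each entry. Thus $\|P(S)-P(S')\|_2\le n^{-3}$.

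Apply Lemma 13 with $x=\theta\Lambda/16$ to all representatives, for all $\Lambda$, and apply Lemma 10 with $M=I$. The total failure probability is at most

$$2n^{C'm^2+1}e^{-c\theta/(32K^4)}+2e^{-cn/K^4}\le n^{-10}$$

when $C$ is large enough. Outside the failure event, $\|\mathbf g\|_2^2\le2nr$, and $\Phi(P(S'))\le\theta\Lambda/16$ for every representative. By Weyl's inequality,

$$|\Phi(P(S))-\Phi(P(S'))|\le\big((1+2\Lambda)\|\mathbf g\|_2^2+2nr\big)n^{-3}\le\Lambda\le\theta\Lambda/16.$$

Choosing the least admissible $\Lambda$ gives

$$\Phi(P(S))\le\tfrac\theta4\max\{1,\lambda(S)\}\quad\text{whenever }\lambda(S)\le n^2.\tag{6}$$

Larger values of $\lambda$ are handled by scaling. Suppose that $\lambda(S)=\alpha n^2$ with $\alpha>1$. Then $\lambda(\alpha S)=n^2$ and $P(S)=\alpha P(\alpha S)$. Using $\alpha^2\ge\alpha$ and $(\alpha p-2)_+\le\alpha((p-2)_++2)$, followed by (6), we get

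$$\Phi(P(S))\le\alpha\big(\Phi(P(\alpha S))+2nr\big)\le\alpha\big(\tfrac\theta4n^2+2n^2\big)\le\tfrac\theta2\lambda(S).\qquad\square$$

*Proof of Lemma 4.* Work on the event of Lemma 15. Let $S$ be an approximate fixed point, and drop it from the notation.

Write $R=R_0+R_1$, where $R_0=(I-H)(AG)$. Then $\|R_1\|_F\le\|Z\|_F/\sqrt\epsilon\le1/n$. Also $\|R_0\|_F^2=\mathbf g^TP\mathbf g$ and $\|A^TR_0\|_F=\|P\mathbf g\|_2$. By (5), $\|R\|_F\le\sqrt{2nm}\le n/5$. Expanding the squares gives

$$\|R\|_F^2\le\mathbf g^TP\mathbf g+1,\qquad\|P\mathbf g\|_2^2\le\|A^TR\|_F^2+\lambda.\tag{7}$$

Take the inner product of the upper bound in (5) with $AA^T$, and discard the nonnegative term containing $\epsilon$:

$$\|A^TR\|_F^2+\beta\operatorname{tr}J\le(n+1)\operatorname{tr}(A^TA)\le\operatorname{tr}P+\operatorname{tr}J+m\lambda .$$

Together with (7), this yields

$$\operatorname{tr}P-\|P\mathbf g\|_2^2\ge\frac\theta n\operatorname{tr}J-2m\lambda.\tag{8}$$

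Next, let $\mathbf x$ be a top unit eigenvector of $A^TA$. We have $I_n\otimes A^TA\preceq J+2I+(P-2I)_+$. Summing the quadratic forms over the $n$ orthonormal vectors $\mathbf e_i\otimes\mathbf x$ gives

$$\operatorname{tr}J+\operatorname{tr}(P-2I)_+\ge n(\lambda-2).\tag{9}$$

Since $\theta/n\le1/2$, inequalities (8) and (9) imply

$$\Phi(P)\ge\mathbf g^TP\mathbf g-nr+\theta(\lambda-2)-2m\lambda .$$

Comparing this with Lemma 15 and using $2m\le\theta/4$, we obtain

$$\mathbf g^TP\mathbf g+\tfrac\theta4\lambda\le nr+\tfrac52\theta .$$

With (7), this gives $\|R\|_F^2\le nr+3\theta$. It also gives $\lambda\le4nr/\theta+10\le n$, which means that $\Sigma_*\preceq nS$. $\square$

*Proof of Lemma 5.* By (3), $S\succeq(\gamma/n)\Pi_U\succeq b\tau\Pi_U$. Hence $a':=a(b\tau)\ge0$. Put $a=a(\tau)$.

The eigenvectors of $S$ with eigenvalue at least $b\tau$ span a space of dimension $r+a'$. This space contains a subspace $V_1\subseteq U^\perp$ of dimension $a'$. For $V=U\oplus V_1$,

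$$\Pi_V=\Pi_U+\Pi_{V_1}\preceq\frac2{b\tau}S .$$

Let $\mathcal W$ be given by Lemma 14 for this $V$. Let $Q$ be the spectral projector of $S$ for the eigenvalues that are at least $\tau$. For $M\in\mathcal W$,

$$\|S^{1/2}M\|_F^2\ge\frac{b\tau\sigma^2}2\|M\|_F^2=n^2\tau\|M\|_F^2,\qquad\|(I-Q)S^{1/2}M\|_F^2\le\tau\|M\|_F^2 .$$

So every $M'\in S^{1/2}\mathcal W$ of unit norm has $\|QM'\|_F^2\ge1-n^{-2}$. The space $S^{1/2}\mathcal W$ is orthogonal to $S^{-1/2}L$, and therefore lies in the range of $I-H$. Its dimension is $nr+ka'\le n^2$. Summing over an orthonormal basis gives

$$\operatorname{tr}\big((I_n\otimes Q)(I-H)\big)\ge nr+ka'-1.$$

As $\operatorname{tr}(I_n\otimes Q)=n(r+a)$, this says that $\operatorname{tr}(QB)\le na-ka'+1$.

Now take the inner product of the lower bound in (5) with $Q$. By (3) and $\tau\ge n\epsilon$,

$$(n-1)(r+a)\le nr+3\theta+\beta(na-ka'+1)+m .$$

Since $\beta n=n+\theta$, this rearranges to

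$$\beta ka'\le\theta a+3\theta+2m+\beta\le\theta(a+4).$$

The claim follows because $\beta\ge1$. $\square$

*Proof of Lemma 3.* The iterates $S$ are unchanged by a linear reparametrization of $\mathbf w$, so assume that $\mathcal X$ is an isometry. Consider the potential

$$\mathcal L(S)=n\log\det S+\beta\log\det F(S)+\min_{\mathbf w}\|S^{-1/2}(Y-\mathcal X\mathbf w)\|_F^2+n\epsilon\operatorname{tr}S^{-1}.$$

The sum of the last three terms is concave in $\Omega=S^{-1}$, with supergradient $nS^+$. If $\mu_1,\dots,\mu_m$ are the eigenvalues of $S^{-1/2}S^+S^{-1/2}$, it follows that

$$\mathcal L(S^+)-\mathcal L(S)\le n\log\det(S^+\Omega)+n\operatorname{tr}\big(((S^+)^{-1}-\Omega)S^+\big)=-n\sum_j(\mu_j-1-\log\mu_j).$$

All iterates satisfy $S\succeq\epsilon I$. If the algorithm does not stop, some $|\mu_j-1|$ exceeds $1/n$, and then $\mathcal L$ drops by at least $1/(4n)$.

We next bound $\mathcal L$ from below. Let $S$ have eigenvalues $s_1\ge\dots\ge s_m\ge\epsilon$, and put $n_0=n-k$. For $0\le a<m$, let $V$ be spanned by $U$ and the top $a$ eigenvectors. Then $\dim(V/U)\le a$ and $S^{-1}\succeq\Pi_{V^\perp}/s_{a+1}$. By Definition 1, $F(S)$ has at most $n_0a$ eigenvalues below $\sigma^2/s_{a+1}$.

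Since $d\le n_0(m-r)$, the $i$-th smallest eigenvalue of $F(S)$ is thus at least $\sigma^2/s_{\lceil i/n_0\rceil}$ for every $i\le d$. Hence

$$\log\det F(S)\ge d\log(\sigma^2/\epsilon)-n_0\sum_j\log(s_j/\epsilon).$$

Because $k\ge\theta$, we have $\beta n_0\le n$, and so

$$\mathcal L(S)\ge nm\log\epsilon+\beta d\log(\sigma^2/\epsilon).$$

Initially, $\mathcal L(s_0I)\le(nm-\beta d)\log s_0+2nm$. As $0\le\beta d\le nm$, the total drop is at most $nm\big(2+\log\frac{s_0}{\epsilon\sigma^2}\big)$. $\square$

*Proof of Theorem 2.* The iteration bound is Lemma 3. Work on the event of Lemma 4, and let $S$ be an approximate fixed point. Put $\tau_*=b^\ell n\epsilon$. The assumption $\kappa^2\epsilon\le\gamma$ gives

$$4n\tau_*\le\sigma^2\gamma,\tag{10}$$

so Lemma 5 applies at $\tau=b^jn\epsilon$ for $0\le j<\ell$.

Since $k\ge8\theta$, that lemma shows that $a(b\tau)\ge1$ implies $a(\tau)\ge\frac k{2\theta}a(b\tau)$. If $a(\tau_*)\ge1$, we would get $a(n\epsilon)\ge(k/(2\theta))^\ell\ge m$, which is impossible. Thus exactly $r$ eigenvalues of $S$ are at least $\tau_*$.

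Let $Q$ be their spectral projector. From $\Pi_U\preceq(n/\gamma)S$ and (10),

$$\|(I-Q)\Pi_U\|_2^2\le n\tau_*/\gamma\le\sigma^2/4 .$$

The projectors $Q$ and $\Pi_U$ have equal rank, so $\|Q-\Pi_U\|_2=\|(I-Q)\Pi_U\|_2\le\sigma/2$.

Let $\Delta=\mathcal X(\mathbf w(S)-\mathbf w_*)\in L$. Then $S^{-1/2}\Delta=H\big(S^{-1/2}(\Gamma G+Z)\big)$ has Frobenius norm at most $\sqrt n\,\|G\|_F+1/n\le n^2$. Hence $\|(I-Q)\Delta\|_F\le n^2\sqrt{\tau_*}$. Definition 1 with $V=U$ now gives

$$\sigma\|\Delta\|_F\le\|(I-\Pi_U)\Delta\|_F\le n^2\sqrt{\tau_*}+\tfrac\sigma2\|\Delta\|_F .$$

Therefore $\|\Delta\|_F\le2n^2\sqrt{\tau_*}/\sigma\le\kappa\sqrt\epsilon$. $\square$

*Proof of Corollary 6.* Fix $V\supseteq U$. The conditions $\Pi_{V\cap U^\perp}X_i\mathbf w=0$, for $i\in\mathcal I$, define a subspace of codimension at most $n_0\dim(V/U)$. On it, $\Pi_{V^\perp}X_i\mathbf w=\Pi_{U^\perp}X_i\mathbf w$ for $i\in\mathcal I$, so $\|\Pi_{V^\perp}\mathcal X\mathbf w\|_F\ge\sigma_{\mathcal I}\|\mathcal X\mathbf w\|_F$. The min-max principle gives $\rho\le n_0$ and $\sigma_{n-n_0}\ge\sigma_{\mathcal I}$.

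If $n_0(m-r)\ge d$, some choice of the $X_i$ makes the oracle's system injective. It then fails to be injective only within the zero set of a nonzero polynomial, which has measure zero. $\square$

*Proof of Proposition 7.* (a) There is $V\supseteq U$ with $\dim(L\cap V^n)>(n-r)\dim(V/U)$. The rank-$r$ matrices form a smooth submanifold of $V^n$ of codimension $(n-r)\dim(V/U)$. Its tangent space at $E$ therefore contains a nonzero element $\mathcal X\mathbf v$ of $L$.

(b) Take $n=m$ and $\Gamma=\mathbf e_1$. Let $L$ consist of the symmetric matrices whose $(1,1)$ entry is zero. If $\dim(V/U)=a$, then $\dim(L\cap V^n)=a(a+3)/2$, so $\rho=m/2+1$. Write $E=\mathbf e_1(g_1\mathbf e_1+\mathbf h)^T$, where $\mathbf h\perp\mathbf e_1$ is almost surely nonzero. For every real $t$, the rank-one matrix

$$(\mathbf e_1+t\mathbf h)\big(g_1\mathbf e_1+(1+tg_1)\mathbf h\big)^T=E+tg_1(\mathbf e_1\mathbf h^T+\mathbf h\mathbf e_1^T)+t(1+tg_1)\mathbf h\mathbf h^T$$

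lies in $E+L$.

(c) Since $L\cap U^n=\{0\}$, another solution must lie in $(U')^n$ for an $r$-dimensional subspace $U'\ne U$. Put $V=U+U'$ and $a=\dim(V/U)\ge1$. For fixed $U'$, the condition $\Gamma G\in L+(U')^n$ is linear in $G$. Its codimension is

$$\dim(L+V^n)-\dim(L+(U')^n)\ge n(r+a)-\rho a-nr\ge ma.$$

The subspaces $U'$ with a given $a$ form a semialgebraic family of dimension $a(m-a)<ma$. The exceptional $G$ thus form a semialgebraic set of dimension less than $nr$, which has measure zero. $\square$

**Claim 16.** *If the $X_i$ and $\Gamma$ are rational and $0\le k\le n-\rho$, then $\sigma_k\ge2^{-\mathrm{poly}}$, where $\mathrm{poly}$ denotes a polynomial in their total bit length.*

*Proof.* Clear denominators, and choose an integer $(m-r)\times m$ matrix $D$ with kernel $U$ and polynomial bit length. Put $n_0=n-k$ and $N=n_0(m-r)\ge d$. Let $\mathcal B$ be the space of maps

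$$\mathbb R^d\oplus\mathbb R^{N-d}\to\mathbb R^{(m-r)\times n_0},\qquad(\mathbf w,\mathbf x)\mapsto D(\mathcal X\mathbf w)M+\phi(\mathbf x),$$

where $M\in\mathbb R^{n\times n_0}$ and the linear map $\phi$ are arbitrary.

If a subspace $W$ contains a point with $\mathbf x\ne0$, its images span the whole target. Otherwise they span $(DV)^{n_0}$, where $V=U+\sum_iX_iW$. This span has dimension $n_0\dim(V/U)\ge\dim(L\cap V^n)\ge\dim W$. So Lemma 12 applies.

Restricting the resulting invertible map to $\mathbb R^d\otimes\mathbb R^N$ gives an injective matrix $T=\sum_i(DX_i)\otimes M_i$, with $M_i\in\mathbb R^{n_0N\times N}$. Some maximal minor of $T$ is a nonzero polynomial of degree $dN$ in the entries of the $M_i$. We may therefore choose these entries in $\{0,\dots,dN\}$. Then $\det(T^TT)\ge1$ and $\|T\|_2\le2^{\mathrm{poly}}$, so the least singular value of $T$ is at least $2^{-\mathrm{poly}}$.

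Now let $V\supseteq U$, and suppose that $\|\Pi_{V^\perp}\mathcal X\mathbf w\|_F\le\delta\|\mathcal X\mathbf w\|_F$ on a subspace $W$. Replacing each $X_i$ by $\Pi_VX_i$ changes $T$ on $W\otimes\mathbb R^N$ by at most $\delta\,2^{\mathrm{poly}}$ in norm. For a suitable $\delta=2^{-\mathrm{poly}}$, the new map is still injective there. Its image lies in $DV\otimes\mathbb R^{n_0N}$, so $\dim W\le n_0\dim(V/U)$. Hence $\sigma_k\ge\delta$. $\square$

## C Proofs of Claims from Sections 3 and 4

*Proof of Corollary 8.* Let $n_0=\lceil mp/(m-r)\rceil\ge p$. As in Corollary 6, it suffices to exhibit one choice of regressors for which the oracle's system on $n_0$ samples is injective.

List the $mp$ coefficients response by response, and assign them cyclically to the $n_0$ samples. Each sample receives at most $m-r$ coefficients, all from different responses. Let $\mathbf x_{ij}$ be the standard basis vector that selects the coefficient of response $j$ assigned to sample $i$, or zero if there is none.

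Then $X_i\mathbf w$ has at least $r$ zero coordinates, and its other coordinates are the assigned coefficients. No nonzero vector of $U$ has $r$ zero coordinates. So $X_i\mathbf w\in U$ for all $i\le n_0$ forces $\mathbf w=0$. $\square$

*Proof of Theorem 9.* Since $\dim\mathcal A(V^n)=n\dim V-\dim(L\cap V^n)$, condition (4) is equivalent to $n\ge\rho+k$. Moreover, $Y=\mathcal X\mathbf w_*+\Gamma G+Z$ for some $\mathbf w_*$. Theorem 2 holds uniformly in $\mathbf w_*$, so the error is at most $\kappa\sqrt\epsilon+\|Z\|_F\le2\kappa\sqrt\epsilon$. $\square$

*Verification of the example in Section 4.* For almost every $U$, its restriction to the observed coordinates of column $i$ has dimension $r$. There is then a nonzero $\mathbf a_i\in U^\perp$ supported on those coordinates, unique up to scale. By [11, Corollary 2], for almost every $U$ the vectors $\mathbf a_i$ of any one block span $U^\perp$.

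Given $V\supseteq U$, at least $\dim(V/U)$ of the vectors $\mathbf a_i$ in each block are therefore not orthogonal to $V$. Each corresponding column contributes $r+1$ to $\dim\mathcal A(V^n)$, and every other column contributes $r$. Summing over the columns gives (4). $\square$
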